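\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lop}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Hodge Gaps for Colorings of Bounded-Degree Graphs\\
with One Extra Color per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a finite simple graph of maximum degree at most $\Delta$. Its
recoloring graph is the one-skeleton of Lov\'asz's complex $\Hom(G,K_q)$.
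We prove that, for $k\geq1$ and $q\geq\Delta+k+2$, the Hodge Laplacian on
real $k$-cochains of this complex is bounded below by $c_{\Delta,k}\,q$,
where $c_{\Delta,k}>0$ does not depend on the size of $G$. With one color
fewer, the bound fails for complete graphs. It also fails for paths,
although their $k$th cohomology vanishes. For line graphs of any degree we
obtain the explicit lower bound $q-\Delta-2k-2$. The proofs extend Haqi's
Bochner identity~\cite{Haqi} to every dimension and use Mizgerd's
three-color inequality~\cite{Miz} in dimension zero.
\end{abstract}

\section{Introduction}

The \emph{recoloring graph} of a graph $G$ joins two proper $q$-colorings
when they differ at one vertex. It is connected if $G$ has maximum degree
at most $\Delta$ and $q\geq\Delta+2$. Rapid mixing of the Glauber chain is
the quantitative form of this connectivity, and it is now known to hold at
the same threshold~\cite{Miz}.

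For line graphs, Haqi~\cite{Haqi} bounded the spectral gap of the recoloring
graph through an exact identity, in which two compatible recolorings span a
square. These squares, together with the triangles spanned by three colors
at one vertex, are the two-dimensional cells of Lov\'asz's \emph{coloring
complex} $\Hom(G,K_q)$. A cell of this complex assigns a nonempty set of
colors to each vertex, with disjoint sets on adjacent vertices. As we
explain in Section~\ref{sec:bochner}, Haqi's identity computes the Hodge
Laplacian of the complex on those $1$-cochains that are gradients.

The connectivity statement also extends to higher dimensions. \v{C}uki\'c
and Kozlov~\cite{CK}, proving a conjecture of Babson and Kozlov~\cite{BK},
showed that $\Hom(G,K_q)$ is $k$-connected when $q\geq\Delta+k+2$. For
$k\geq1$, the Hodge Laplacian in dimension $k$ then has no kernel. Since the
complex has exponentially many cells, this says little about the size of
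its smallest eigenvalue. We ask for the analogue of rapid mixing.

\begin{question}\label{q:main}
Fix $\Delta$, $k\geq1$, and $q\geq\Delta+k+2$. Is the Hodge Laplacian of
$\Hom(G,K_q)$ in dimension $k$ bounded away from zero, uniformly over all
graphs $G$ of maximum degree at most $\Delta$?
\end{question}

\subsection{Results}

Give the real cochains of a complex $X$ the inner product in which the
cells are orthonormal. Let $\delta$ be the coboundary and $\partial$ its
adjoint. For $k\geq1$, write $\lambda_k(X)$ for the smallest eigenvalue of
$\Lop_k=\delta\partial+\partial\delta$ on $k$-cochains, or $+\infty$ if there
are no $k$-cells. In dimension zero, $\partial\delta$ is the Laplacian of
the chain that performs each feasible recoloring at rate one. All graphs
below are finite and simple.

\begin{theorem}[Main theorem]\label{thm:main}
For all integers $\Delta\geq0$ and $k\geq1$ there is a constant
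$c_{\Delta,k}>0$ such that every graph $G$ of maximum degree at most
$\Delta$ and every integer $q\geq\Delta+k+2$ satisfy
\[
 \lambda_k\bigl(\Hom(G,K_q)\bigr)\geq c_{\Delta,k}\,q .
\]
For the complex of list-colorings with lists $L_v\subseteq[q]$ of sizes
$|L_v|\geq d_G(v)+k+2$, the eigenvalue $\lambda_k$ is at least a positive
constant depending only on $q$ and $k$.
\end{theorem}

This answers Question~\ref{q:main}. It gives two inequalities whose
constants do not depend on the number of vertices. Every real $k$-cycle $z$
bounds a chain of squared norm at most $\norm z^2/(c_{\Delta,k}q)$. Every
$k$-cochain $\omega$ is within squared distance
$\norm{\delta\omega}^2/(c_{\Delta,k}q)$ of a coboundary.

For $k=1$, the second inequality is a stable form of Kolmogorov's criterion
for reversibility. Let $q\geq\Delta+3$, and assign arbitrary positive rates
$r(\sigma,\sigma')$ to the feasible recolorings. For each triangle or square
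$Z$, let $R(Z)$ be the ratio of the products of the rates around $Z$ in its
two directions. Taking $\omega(\sigma,\sigma')=\log
(r(\sigma,\sigma')/r(\sigma',\sigma))$ shows that some positive distribution
$\nu$ on colorings satisfies
\[
 \sum_{\{\sigma,\sigma'\}}
 \log^2\frac{\nu(\sigma)r(\sigma,\sigma')}{\nu(\sigma')r(\sigma',\sigma)}
 \leq\frac1{c_{\Delta,1}q}\sum_Z\log^2R(Z),
\]
where the first sum runs over the edges of the recoloring graph.

With more colors, we obtain explicit bounds that allow $\Delta$ and $k$ to
grow.

\begin{theorem}[Explicit bounds]\label{thm:explicit}
Let $G$ have maximum degree at most $\Delta$, and suppose that its adjacency
matrix satisfies $A_G\succeq-\theta I$ with $\theta\geq1$. Then, for all
$q,k\geq1$,
\[
 \lambda_k\bigl(\Hom(G,K_q)\bigr)\geq
 q-\Delta-\min\{(k+1)\theta,\;2(\Delta+k-1)\}.
\]
In particular, $\lambda_k\geq q-\Delta-2k-2$ if $G$ is the line graph of a
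simple graph.
\end{theorem}

The threshold in Theorem~\ref{thm:main} cannot be lowered for any
$\Delta\geq1$. At $q=\Delta+k+1$, the complex $\Hom(K_{\Delta+1},K_q)$ is
homotopy equivalent to a nontrivial wedge of $k$-spheres~\cite{BK}, so
$\lambda_k=0$. The gap can also close when there is no cohomology.

\begin{proposition}\label{prop:path}
Let $k\geq1$ and $q=k+3$, and let $P_n$ be the path on $n\geq6$ vertices.
Then
\[
 0<\lambda_k\bigl(\Hom(P_n,K_q)\bigr)\leq\frac{2^{q+2}q^3}{n-5}.
\]
\end{proposition}

Here $q=\Delta+k+1\geq\Delta+2$, so the Glauber chain mixes rapidly. Rapid
mixing and vanishing cohomology of the complex itself are therefore not
enough for a uniform gap. Our proof uses both properties under every pinning.

\subsection{Prior work}

In dimension zero, Jerrum~\cite{Jer} proved rapid mixing for $q>2\Delta$.
Using the discrete Bochner method of Boudou, Caputo, Dai Pra, and
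Posta~\cite{BCDP}, Haqi~\cite{Haqi} obtained the gap $q-\Delta-4$ for line
graphs. Li and Oveis Gharan~\cite[Theorem~1.5]{LO} independently treated all
graphs with $q>\Delta+2\theta$. The case $k=1$ of
Theorem~\ref{thm:explicit} extends these estimates from gradients to all
$1$-cochains. Mizgerd~\cite{Miz} proved rapid mixing on all graphs for
$q\geq\Delta+2$, and reports a concurrent proof by Shi and Shao. We claim no
novelty in dimension zero. Section~\ref{sec:zero} adapts Mizgerd's argument
to lists because our induction needs that form.

On the topological side, Engstr\"om~\cite{Eng} gave a short proof of the
theorem of \v{C}uki\'c and Kozlov, and Malen~\cite{Mal} replaced the maximum
degree by the degeneracy. Wdowinski~\cite{Wdo} proved higher connectivity for
general spaces of colorful simplices. These are qualitative results. We know
of no earlier lower bound on $\lambda_k$ for coloring complexes, with
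$k\geq1$, that is uniform in $G$.

Local bounds for Hodge Laplacians go back to Garland~\cite{Gar}. Aharoni,
Berger, and Meshulam~\cite{ABM} pass from one dimension to the next in flag
complexes, provided that the initial gap is sufficiently large. Our
induction accepts any uniform positive gap. The identity in
Section~\ref{sec:bochner} is of the type introduced by Forman~\cite{For} for
cell complexes. For lattice systems with continuous spins,
Shigekawa~\cite{Shi} gave sufficient conditions for a gap on differential
forms. Our last step, which pins a random set of vertices so that only small
components remain, is taken from Chen, Liu, and Vigoda~\cite{CLV}.

\subsection{Proof overview}

Expanding $\ip\omega{\Lop_k\omega}$ produces one cross term for each pair of
colors that can be added to a cell at two different vertices. Compatible
pairs cancel, and the others form a quadratic form in $A_G$. Two lower bounds
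for this form give Theorem~\ref{thm:explicit}.

Near the threshold these bounds are negative, and we use induction on $k$.
Given a $k$-cochain, let $\Phi(U)$ be its squared distance from the
coboundaries after all vertices outside $U$ have been pinned. A shortest
representative modulo coboundaries has zero boundary. Pinning a vertex $w$
creates a boundary, whose size is controlled by the cells in which $w$
carries several colors. The gap in dimension $k-1$ turns this into the
inequality
\[
 \sum_{w\in U}\bigl(\Phi(U)-\Phi(U\setminus\{w\})\bigr)\leq B\,\Phi(U),
\]
with $B$ independent of the graph. It follows that leaving each vertex
unpinned with probability $p$ retains, in expectation, at least a $p^B$
fraction of $\Phi$. For small $p$ the unpinned graph has small components,
and its complex is a product. Vanishing homology then suffices to bound
$\Phi$; see Section~\ref{sec:lift}.

\section{Preliminaries}

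\subsection{Coloring complexes and sign conventions}

An \emph{instance} is a graph $G=(V,E)$ with lists $L_v\subseteq[q]$. It has
\emph{slack $s$} if $|L_v|\geq d_G(v)+s$ for all $v$. A \emph{cell} is a tuple
$\eta=(\eta_v)_{v\in V}$ of nonempty sets $\eta_v\subseteq L_v$ such that
$\eta_u\cap\eta_v=\varnothing$ whenever $u\sim v$. It represents a product of
simplices of total dimension $\sum_v(|\eta_v|-1)$. The cells form the complex
$X=X(G,L)$, which is $\Hom(G,K_q)$ when all lists equal $[q]$. Its set of
$0$-cells is the set $\Omega$ of proper list-colorings.

A vertex $v$ is \emph{active} in $\eta$ if $|\eta_v|\geq2$, and
\emph{passive} otherwise. The set $\act(\eta)$ of active vertices has size at
most $\dim\eta$. Put $A_v(\eta)=L_v\setminus\bigcup_{u\sim v}\eta_u$ and
$a_v(\eta)=|A_v(\eta)|$. Neither depends on $\eta_v$. With slack $s$,
\begin{equation}\label{eq:available}
 a_v(\eta)\geq s-\sum_{u\sim v}(|\eta_u|-1).
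\end{equation}

Fix an order on $V$. For a cell $\xi$ and a color
$c\in A_v(\xi)\setminus\xi_v$, let $\xi^{v+c}$ be the cell obtained by adding
$c$ to $\xi_v$, and set
\[
 \epsilon(\xi;v,c)=(-1)^{\sum_{u<v}(|\xi_u|-1)+|\{b\in\xi_v:\,b<c\}|}.
\]
When two different additions can be made together, the two orders have
opposite signs:
\begin{equation}\label{eq:sign}
 \epsilon(\xi;u,b)\,\epsilon(\xi^{u+b};v,c)
 =-\epsilon(\xi;v,c)\,\epsilon(\xi^{v+c};u,b).
\end{equation}
Let $C^j=C^j(X)$ be the space of real functions on $j$-cells, with
orthonormal basis $(e_\xi)$. The coboundary is
\[
 \delta=\sum_v\delta_v,\qquad
 \delta_ve_\xi=\sum_{c\in A_v(\xi)\setminus\xi_v}
 \epsilon(\xi;v,c)\,e_{\xi^{v+c}}.
\]
We identify chains with cochains, so the adjoint $\partial=\sum_v\partial_v$
is the cellular boundary. Changing the order on $V$ only reverses the
orientations of some cells.

If the sets at all vertices other than $v$ are fixed, the remaining cells
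form the full simplex on $A_v$. Hence
$\delta_v\partial_v+\partial_v\delta_v$ is the Hodge Laplacian of this
simplex. It is multiplication by $a_v$ where $v$ is active, and the Laplacian
of the complete graph on $A_v$ where $v$ is passive. In particular,
\begin{equation}\label{eq:one-site}
 \norm{\partial_v\omega}^2\leq q\norm\omega^2 .
\end{equation}

\subsection{Hodge gaps}

A cochain in $\delta C^{k-1}$ is \emph{exact}. Let $\gamma_j(X)$ be the
smallest positive eigenvalue of $\partial\delta$ on $C^j$, or $+\infty$ if
there is none. It is also the smallest eigenvalue of $\delta\partial$ on
$\delta C^j$. Therefore the orthogonal projection $\omega_{\rm ex}$ of
$\omega\in C^k$ onto the exact cochains satisfies
\begin{equation}\label{eq:exact}
 \norm{\omega_{\rm ex}}^2\leq\gamma_{k-1}^{-1}\norm{\partial\omega}^2 .
\end{equation}
Suppose that $k\geq1$ and $H_k(X;\mathbb R)=0$. Then the kernel of $\delta$
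on $C^k$ is $\delta C^{k-1}$. Consequently
$\lambda_k=\min\{\gamma_{k-1},\gamma_k\}$, and $\gamma_k^{-1}$ is the best
constant in
\begin{equation}\label{eq:poincare}
 \dist(\omega,\delta C^{k-1})^2\leq\gamma_k^{-1}\norm{\delta\omega}^2
 \qquad(\omega\in C^k).
\end{equation}

\subsection{Pinnings and homology}

For $U\subseteq V$, let $X_U$ be the subcomplex of cells with
$\act(\eta)\subseteq U$. A \emph{pinning} is a proper list-coloring $\tau$ of
$G[V\setminus U]$. It leaves the lists
$L_v^\tau=L_v\setminus\{\tau(u):u\sim v,\ u\notin U\}$, and
\begin{equation}\label{eq:fibers}
 X_U=\bigsqcup_\tau X(G[U],L^\tau).
\end{equation}
The signs on the two sides agree, because passive vertices do not affect the
signs at other vertices. Pinning preserves slack. Restriction of cochains to
a subcomplex commutes with $\delta$.

The next two lemmas give the list form of the known connectivity
bound~\cite{CK,Mal}.

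\begin{lemma}\label{lem:delete}
Let $w\in V$, and let $X'$ be the subcomplex of $X(G-w,L)$ formed by the
cells $\xi$ with $A_w(\xi)\neq\varnothing$. The map $X\to X'$ that forgets
$w$ induces isomorphisms in integral homology.
\end{lemma}
\begin{proof}
The induced chain map sends a cell to its projection if $w$ is passive, and
to zero otherwise. Filter both chain complexes by the dimension of the
projected cell. On the graded pieces, the map is a direct sum over $\xi$ of
the augmentations of the simplices on $A_w(\xi)$. These induce isomorphisms
in homology. Induction along the filtration, using the five lemma, proves
the claim.
\end{proof}

\begin{lemma}\label{lem:acyclic}
If an instance has slack $s\geq2$, then $X$ is nonempty and connected, and
$H_j(X;\Z)=0$ for $1\leq j\leq s-2$.
\end{lemma}
\begin{proof}
Use induction on $|V|$. If $V$ is empty, $X$ is a point. Otherwise choose
$w\in V$. By~\eqref{eq:available}, $X'$ contains every cell of $X(G-w,L)$ of
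dimension at most $s-1$. These two complexes therefore have the same
homology in dimensions at most $s-2$. The instance $(G-w,L)$ has slack $s$,
so Lemma~\ref{lem:delete} completes the induction.
\end{proof}

An instance with nonnegative slack has maximum degree at most $q$. A
connected set of $j$ vertices containing $v$ is the vertex set of a walk of
length $2(j-1)$ from $v$. Hence
\begin{equation}\label{eq:connected}
 \bigl|\{T\subseteq V: v\in T,\ |T|=j,\ G[T]\text{ connected}\}\bigr|
 \leq q^{2(j-1)} .
\end{equation}

\section{A Bochner identity in every dimension}\label{sec:bochner}

\subsection{Cancellation of compatible pairs}

Let $k\geq1$ and $\omega\in C^k$. For a $(k-1)$-cell $\xi$, define
\[
 g_{v,c}(\xi)=
 \begin{cases}
 \epsilon(\xi;v,c)\,\omega(\xi^{v+c}),&c\in A_v(\xi)\setminus\xi_v,\\
 0,&\text{otherwise},
 \end{cases}
 \qquad g_c=(g_{v,c})_{v\in V}.
\]
Thus $\partial_v\omega=\sum_cg_{v,c}$. Call two $k$-cells \emph{parallel} if
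they differ at exactly one vertex, which is passive in both. Let
$\mathcal H(\omega)$ be the sum of $(\omega(\eta)-\omega(\eta'))^2$ over
unordered parallel pairs.

\begin{lemma}\label{lem:bochner}
For every instance, every $k\geq1$, and every $\omega\in C^k$,
\begin{equation}\label{eq:bochner}
 \ip\omega{\Lop_k\omega}
 =\sum_\eta\omega(\eta)^2\sum_{v\in\act(\eta)}a_v(\eta)
 +\mathcal H(\omega)
 +\sum_{\xi}\sum_{c=1}^q g_c(\xi)^{\mathsf T}A_G\,g_c(\xi).
\end{equation}
\end{lemma}
\begin{proof}
The left side is the sum of
$\ip{\partial_u\omega}{\partial_v\omega}+\ip{\delta_u\omega}{\delta_v\omega}$
over ordered pairs $(u,v)$. By the description of the one-vertex Laplacian,
the terms with $u=v$ give the first two terms on the right.

Let $u\neq v$. Then
$\ip{\partial_u\omega}{\partial_v\omega}
=\sum_{\xi,b,c}g_{u,b}(\xi)g_{v,c}(\xi)$. A term of
$\ip{\delta_u\omega}{\delta_v\omega}$ is indexed by a $(k+1)$-cell $\zeta$ in
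which $u$ and $v$ are active, together with colors $b\in\zeta_u$ and
$c\in\zeta_v$. Removing both colors gives a $(k-1)$-cell $\xi$.
By~\eqref{eq:sign}, the term equals
\[
 \epsilon(\xi^{v+c};u,b)\,\omega(\xi^{v+c})\;
 \epsilon(\xi^{u+b};v,c)\,\omega(\xi^{u+b})
 =-g_{u,b}(\xi)\,g_{v,c}(\xi).
\]
So every pair of additions that can be made together cancels. Two additions
that are allowed separately fail together exactly when $u\sim v$ and $b=c$.
These pairs give the last term of~\eqref{eq:bochner}.
\end{proof}

For $k=1$ and $\omega=\delta\varphi$, the left side is
$\norm{\partial\delta\varphi}^2$. Dividing by $|\Omega|$ then recovers the
identity in~\cite{Haqi}.

\subsection{Two bounds for the adjacency term}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $s=q-\Delta$. For an active vertex $v$ of a $k$-cell $\eta$, let
$m=|\eta_v|-1$, so that $1\leq m\leq k$. By~\eqref{eq:available},
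$a_v(\eta)\geq s-k+m$. Moreover, there are exactly $|\eta_v|$ pairs
$(\xi,c)$ with $\xi^{v+c}=\eta$.

First apply $g_c^{\mathsf T}A_Gg_c\geq-\theta\sum_vg_{v,c}^2$
in~\eqref{eq:bochner} and discard $\mathcal H(\omega)$. The vertex $v$
contributes to the coefficient of $\omega(\eta)^2$ at least
\[
 s-k+m-\theta(m+1)\geq s-(k+1)\theta,
\]
where we used $\theta\geq1$ and $m\leq k$.

Alternatively, apply on each edge $uv$ the inequality
\[
 2g_{u,c}g_{v,c}\geq
 -\frac{|\xi_v|+1}{|\xi_u|+1}\,g_{u,c}^2
 -\frac{|\xi_u|+1}{|\xi_v|+1}\,g_{v,c}^2 .
\]
Since $|\xi_v|+1=|\eta_v|$ when $\xi^{v+c}=\eta$, the total loss at $v$ is
$\sum_{u\sim v}(|\eta_u|+1)\leq2\Delta+k-m$. Its contribution is now at
least $s-2\Delta-2(k-m)\geq s-2(\Delta+k-1)$.

Every $k$-cell has an active vertex. Thus each of the two bounds holds for
$\lambda_k$ when it is nonnegative, and it holds trivially otherwise. For a
line graph, $A_G+2I$ is the Gram matrix of the incidence vectors of the edges
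of the root graph, so we may take $\theta=2$.
\end{proof}

\section{The gap in dimension zero}\label{sec:zero}

Our induction starts from a Poincar\'e inequality for all instances with
slack two. We derive it from the three-color inequality of~\cite{Miz},
following the summation over color triples in that paper. Lists are encoded
by marked vertices.

Consider the proper colorings of a graph with some vertices marked. For a
pair $\alpha$ of colors, an \emph{$\alpha$-tree} of a coloring is a component
of the subgraph induced by these two colors that is a tree and has no marked
vertex. Let $S_T$ exchange the two colors on an $\alpha$-tree $T$. These
exchanges preserve the collection of $\alpha$-trees, so their orbits are
Boolean cubes with one coordinate for each $\alpha$-tree. Order vertex sets
by size, breaking ties in a fixed way. On a cube with coordinate $T$, set
\[
 \Pi_{\alpha,T}=\frac{I-S_T}2\prod_{T'\prec T}\frac{I+S_{T'}}2,
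\]
where the product is over the earlier coordinates of that cube. On all other
cubes, set $\Pi_{\alpha,T}=0$. For fixed $\alpha$, these are mutually
orthogonal projections. Let $M_\alpha=\sum_T|T|^{-1}\Pi_{\alpha,T}$.

\begin{lemma}[Mizgerd~{\cite[Lemma~2.2]{Miz}}]\label{lem:three}
Let $F$ be a three-colorable graph with any set of marked vertices, and let
$e_F(T)$ count the edges with exactly one end in $T$. Every real function
$\varphi$ on the proper three-colorings of $F$ satisfies
\[
 \Bigl\lVert\sum_\alpha M_\alpha\varphi\Bigr\rVert^2\geq
 \sum_{\alpha,T}\frac{|T|+2-e_F(T)}{2|T|^2}\,\norm{\Pi_{\alpha,T}\varphi}^2 .
\]
\end{lemma}

In the notation of~\cite{Miz}, $\Pi_{\alpha,T}$ projects onto the Fourier
characters whose first unmarked tree is $T$.

\begin{proposition}\label{prop:zero}
For each $q\geq3$, the gap $\gamma_0$ is bounded away from zero over all
instances with lists in $[q]$ and slack two.
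\end{proposition}
\begin{proof}
Add to $G$ a clique of marked vertices $p_1,\ldots,p_q$, and join $v$ to
$p_c$ whenever $c\notin L_v$. Every unmarked vertex of the resulting graph
$\widehat G$ has degree at most $q-2$. Identify $\Omega$ with the colorings
of $\widehat G$ in which each $p_c$ has color $c$. The operators above
preserve this set. Put $M=\sum_\alpha M_\alpha$, and for a triple $\Gamma$ of
colors put $M_\Gamma=\sum_{\alpha\subset\Gamma}M_\alpha$.

For disjoint pairs $\alpha$ and $\alpha'$, the positive semidefinite
operators $M_\alpha$ and $M_{\alpha'}$ commute. Each pair lies in $q-2$
triples, and two distinct intersecting pairs lie in exactly one. Hence
\begin{equation}\label{eq:triples}
 \norm{M\varphi}^2\geq\sum_\Gamma\norm{M_\Gamma\varphi}^2
 -(q-3)\sum_\alpha\norm{M_\alpha\varphi}^2 .
\end{equation}
Fix $\Gamma$, the set $W$ of vertices with colors in $\Gamma$, and the colors
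outside $W$. What remains is the set of three-colorings of $\widehat G[W]$
with prescribed colors on its marked triangle. Extend $\varphi$ by zero to
the other three-colorings and apply Lemma~\ref{lem:three}. The added
colorings contribute to neither side, since no exchange moves a marked
vertex.

Let $T$ be an $\alpha$-tree of $\sigma$ with $t$ vertices. At most
$(q-2)t-2(t-1)$ edges of $\widehat G$ leave $T$, and each is counted for
exactly one triple $\Gamma\supset\alpha$. The resulting coefficient of
$(\Pi_{\alpha,T}\varphi)(\sigma)^2$ on the right of~\eqref{eq:triples} is
therefore at least
\[
 \frac{(q-2)(t+2)-(q-2)t+2(t-1)}{2t^2}-\frac{q-3}{t^2}=\frac1t .
\]
Thus $M^2\succeq M$. A function in the kernel of $M$ is invariant under all
exchanges. These include all feasible single-vertex recolorings, so the
function is constant by Lemma~\ref{lem:acyclic}. It follows that
$\norm\varphi^2\leq\ip\varphi{M\varphi}$ whenever $\varphi$ has mean zero.

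The trees with more than $q^2$ vertices contribute at most
$\binom q2q^{-2}\norm\varphi^2\leq\frac12\norm\varphi^2$ to
$\ip\varphi{M\varphi}$. Hence
\begin{equation}\label{eq:truncated}
 \norm\varphi^2\leq2\sum_\alpha\sum_{|T|\leq q^2}
 \norm{\Pi_{\alpha,T}\varphi}^2,
\end{equation}
where only connected sets $T\subseteq V$ occur. Let $K_0$ be the maximum of
$\gamma_0^{-1}$ over the finitely many instances with lists in $[q]$, slack
two, and at most $q^2$ vertices. Let $h$ be the average of $\varphi$ given
the colors outside $T$. Then $\Pi_{\alpha,T}h=0$. Since every pinned complex
is connected,
\[
 \norm{\Pi_{\alpha,T}\varphi}^2\leq\norm{\varphi-h}^2
 \leq K_0\sum_{v\in T}\norm{\delta_v\varphi}^2 .
\]
Substituting in~\eqref{eq:truncated} and using~\eqref{eq:connected} gives
$\norm\varphi^2\leq q^{2q^2+2}K_0\norm{\delta\varphi}^2$.
\end{proof}

\section{Spectral gaps in higher dimensions}\label{sec:lift}

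\begin{theorem}[Lifting the gap]\label{thm:lift}
Fix $q$ and $k\geq1$. Let $\cI$ be a class of instances with lists in $[q]$
and slack $k+2$ that is closed under pinning. If
$\gamma_0,\ldots,\gamma_{k-1}$ are all at least $\gamma>0$ on $\cI$, then
$\gamma_k$ is bounded below on $\cI$ by a positive constant depending only on
$q$, $k$, and $\gamma$.
\end{theorem}

We keep these hypotheses through the proof of the theorem. By
Lemma~\ref{lem:acyclic}, inequality~\eqref{eq:poincare} applies to every
instance in $\cI$. Given such an instance and $\omega\in C^k(X)$, set
\[
 \Phi(U)=\dist\bigl(\omega|_{X_U},\,\delta C^{k-1}(X_U)\bigr)^2,
 \qquad B=k\Bigl(1+\frac q\gamma\Bigr).
\]
We must bound $\Phi(V)$ by a constant multiple of $\norm{\delta\omega}^2$.

\subsection{Pinning one vertex}

\begin{lemma}\label{lem:self}
For every $U\subseteq V$,
\[
 \sum_{w\in U}\bigl(\Phi(U)-\Phi(U\setminus\{w\})\bigr)\leq B\,\Phi(U).
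\]
\end{lemma}
\begin{proof}
Let $\rho$ be the component of $\omega|_{X_U}$ orthogonal to the exact
cochains of $X_U$. Then $\partial\rho=0$ and $\norm\rho^2=\Phi(U)$. Fix
$w\in U$ and write $\rho=\rho'+\rho_w$, where $\rho'$ is supported on
$X_{U\setminus\{w\}}$ and $\rho_w$ on the cells in which $w$ is active. We
have
\[
 \partial\rho'=-\partial_w\rho_w-\sum_{v\neq w}\partial_v\rho_w .
\]
The left side is supported on $X_{U\setminus\{w\}}$, and the last sum
vanishes there. By~\eqref{eq:one-site},
\[
 \norm{\partial\rho'}^2\leq\norm{\partial_w\rho_w}^2\leq q\norm{\rho_w}^2 .
\]

On $X_{U\setminus\{w\}}$, the cochains $\rho'$ and $\omega$ differ by an
exact cochain. This complex is a disjoint union of complexes of instances in
$\cI$, so its gap $\gamma_{k-1}$ is at least $\gamma$.
Applying~\eqref{eq:exact} there gives
\[
 \Phi(U\setminus\{w\})=\norm{\rho'}^2-\norm{\rho'_{\rm ex}}^2
 \geq\Phi(U)-\Bigl(1+\frac q\gamma\Bigr)\norm{\rho_w}^2 .
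\]
A $k$-cell has at most $k$ active vertices, so
$\sum_w\norm{\rho_w}^2\leq k\norm\rho^2$. Summing over $w$ proves the lemma.
\end{proof}

\subsection{Instances with small components}

\begin{lemma}\label{lem:crude}
There is $K=K(q,k,\gamma)$ such that every instance in $\cI$ with $n$
vertices satisfies $\gamma_j^{-1}\leq K2^n$ for $0\leq j\leq k$.
\end{lemma}
\begin{proof}
Choose $K\geq1/\gamma$ so that $\gamma_k^{-1}\leq K$ for the finitely many
instances with lists in $[q]$ and at most $2B$ vertices. Only the case $j=k$
and $n>2B$ remains. Lemma~\ref{lem:self}, followed by~\eqref{eq:fibers} and
induction on $n$, gives
\[
 \Phi(V)\leq\frac1{n-B}\sum_{w\in V}\Phi(V\setminus\{w\})
 \leq\frac n{n-B}\,K2^{n-1}\norm{\delta\omega}^2
 \leq K2^n\norm{\delta\omega}^2 .
\]
Since $\gamma_k^{-1}$ is the best constant in~\eqref{eq:poincare}, the claim
follows.
\end{proof}

A random pinning can leave a few large components, so a bound in terms of
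the largest component would depend on $|V|$. The next lemma charges each
cell only for the components that contain its active vertices.

\begin{lemma}\label{lem:product}
For $v\in U$, let $n_U(v)$ be the size of the component of $G[U]$ containing
$v$. Then
\[
 \Phi(U)\leq K\sum_{\zeta}(\delta\omega)(\zeta)^2
 \sum_{v\in\act(\zeta)}2^{n_U(v)},
\]
where $\zeta$ runs over the $(k+1)$-cells of $X_U$.
\end{lemma}
\begin{proof}
Both sides are sums over the pinnings in~\eqref{eq:fibers}, so we may assume
$U=V$. Let $V_1,\ldots,V_r$ be the components of $G$, with complexes
$X_1,\ldots,X_r$. Each component is an instance in $\cI$, obtained by pinning
the others. Order $V$ so that each $V_i$ is consecutive. The cochain complex
of $X$ is then the graded tensor product of those of the $X_i$, and its Hodge
Laplacian is the sum of their Hodge Laplacians.

For each $X_i$ and each dimension, choose an orthonormal eigenbasis in which
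every vector is either exact or in the kernel of $\partial$. The tensor
products $\psi=\psi_1\otimes\cdots\otimes\psi_r$ of total dimension $k+1$
form an orthonormal eigenbasis of $C^{k+1}(X)$. The eigenvalue $\Lambda_\psi$
of $\psi$ is the sum of the eigenvalues of its factors.

Put $\beta=\delta\omega$. If no factor of $\psi$ is exact, then
$\partial\psi=0$ and $\ip\beta\psi=0$. If $\psi_i$ is exact, its dimension
lies between $1$ and $k+1$, and Lemma~\ref{lem:crude} gives
$\Lambda_\psi^{-1}\leq K2^{|V_i|}$. In that case every cell in the support of
$\psi$ has an active vertex in $V_i$.

Since $H_k(X;\mathbb R)=0$, the component of $\omega$ orthogonal to the exact
cochains is $\partial\Lop_{k+1}^{-1}\beta$, with the inverse taken on exact
cochains. Therefore
\[
 \Phi(V)=\ip\beta{\Lop_{k+1}^{-1}\beta}
 =\sum_{\psi:\,\ip\beta\psi\neq0}\Lambda_\psi^{-1}\ip\beta\psi^2 .
\]
Let $D(\zeta)=K\max\{2^{|V_i|}:V_i\cap\act(\zeta)\neq\varnothing\}$. This
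depends only on the dimensions of the $r$ factors of $\zeta$. It is thus
constant on the support of each $\psi$, and at least $\Lambda_\psi^{-1}$ there
whenever $\ip\beta\psi\neq0$. Parseval's identity, applied for each tuple of
dimensions, gives $\Phi(V)\leq\sum_\zeta D(\zeta)\beta(\zeta)^2$. Bounding
the maximum by a sum finishes the proof.
\end{proof}

\subsection{Random pinnings}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $U$ contain each vertex independently with probability $p$, and put
$f(p)=\E\,\Phi(U)$. Differentiating this polynomial and applying
Lemma~\ref{lem:self} gives
\[
 pf'(p)=\E\sum_{w\in U}\bigl(\Phi(U)-\Phi(U\setminus\{w\})\bigr)\leq Bf(p).
\]
Hence $p^{-B}f(p)$ is nonincreasing on $(0,1]$, and
$\Phi(V)=f(1)\leq p^{-B}f(p)$.

Take $p=1/(4q^2)$. By~\eqref{eq:connected}, every vertex $v$ satisfies
\[
 \E\bigl[\mathbf 1_{\{v\in U\}}2^{n_U(v)}\bigr]
 \leq\sum_{j\geq1}q^{2(j-1)}(2p)^j\leq1 .
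\]
A $(k+1)$-cell has at most $k+1$ active vertices, and it lies in $X_U$ only
if all of them belong to $U$. Lemma~\ref{lem:product} therefore gives
$f(p)\leq(k+1)K\norm{\delta\omega}^2$. We conclude that
\begin{equation}\label{eq:final}
 \gamma_k^{-1}\leq(k+1)K(4q^2)^B
\end{equation}
for every instance in $\cI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cI$ consist of all instances with lists in $[q]$ and slack $k+2$. We
may assume $q\geq3$, since otherwise no such instance has a vertex.
Proposition~\ref{prop:zero} bounds $\gamma_0$ away from zero on $\cI$.
Applying Theorem~\ref{thm:lift} in dimensions $1,\ldots,k$ does the same for
$\gamma_1,\ldots,\gamma_k$. Since
$\lambda_k=\min\{\gamma_{k-1},\gamma_k\}$, the statement about lists follows.

Ordinary colorings with $q\geq\Delta+k+2$ have slack $k+2$. For
$q\geq6\Delta+4k$, Theorem~\ref{thm:explicit} gives $\lambda_k\geq q/2$. Only
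finitely many values of $q$ remain for each $\Delta$ and $k$, and the
statement about lists covers them.
\end{proof}

\section{Paths below the threshold}

We construct a $k$-cochain whose coboundary involves only the two ends of the
path, but whose norm receives a contribution from every interior edge. We use
the fact that $\Hom(K_2,K_q)$ is a polyhedral sphere of dimension
$q-2$~\cite{BK}. Its top cells are the ordered partitions of $[q]$ into two
nonempty sets.

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Number the vertices $1,\ldots,n$ along the path. Let $X=\Hom(P_n,K_q)$, and
let $Y=\Hom(K_2,K_q)$, a sphere of dimension $k+1$. Let $\pi_i:X\to Y$ be the
projection to the edge $\{i,i+1\}$. A vertex with a neighbor never carries
all $q$ colors. We may therefore delete endpoints one at a time using
Lemma~\ref{lem:delete}, with $X'$ the whole smaller complex at each step.
Thus every $\pi_i$ induces isomorphisms in integral homology. In particular,
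$\lambda_k>0$ and $H_{k+1}(X;\Z)\cong\Z$.

Let $\beta_i$ be the pullback by $\pi_i$ of the indicator of one top cell of
$Y$. It is a cocycle, and we choose its sign so that it takes the value one
on a fixed generator of $H_{k+1}(X;\Z)$. Then $\beta_1-\beta_{n-1}$ vanishes
on all cycles, so it is exact. Let $\omega$ be the solution of
$\delta\omega=\beta_1-\beta_{n-1}$ of least norm; it satisfies
$\partial\omega=0$. Choosing the least color at every vertex maps the support
of $\beta_i$ injectively into $\Omega$. The supports of $\beta_1$ and
$\beta_{n-1}$ are disjoint, so
\begin{equation}\label{eq:path-upper}
 \ip\omega{\Lop_k\omega}=\norm{\delta\omega}^2\leq2|\Omega|.
\end{equation}

Fix $3\leq i\leq n-3$ and a pinning $\tau$ outside $\{i,i+1\}$ that gives
$i-1$ and $i+2$ the same color $c$. The pinned complex is a copy of the
$k$-sphere $\Hom(K_2,K_{q-1})$. Let $z$ be its fundamental cycle, so that
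$\norm z^2\leq2^q$. We claim that $|\ip\omega z|\geq1$.

Pin only the vertices $1,\ldots,i-1$ according to $\tau$. Deleting vertices
from the right end with Lemma~\ref{lem:delete} shows that this subcomplex has
the homology of a point. It therefore contains an integral chain $y$ with
$\partial y=z$. Likewise, $z=\partial y'$ for an integral chain $y'$ in which
the vertices $i+2,\ldots,n$ are pinned.

The chain $\pi_i(y)$ is supported on top cells whose first set omits $c$, and
$\pi_i(y')$ on top cells whose second set omits $c$. These supports are
disjoint. Also $\pi_i(y)\neq0$, because its boundary is $\pi_i(z)\neq0$.
Hence $\pi_i(y-y')$ is a nonzero top-dimensional cycle of $Y$, and $y-y'$
represents a nonzero multiple of the generator. The pinned ends give
$\ip{\beta_1}y=\ip{\beta_{n-1}}{y'}=0$. Consequently
\[
 \ip\omega z=\ip{\beta_1-\beta_{n-1}}y=-\ip{\beta_{n-1}}{y-y'}
\]
is a nonzero integer, which proves the claim.

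By Cauchy--Schwarz, the restriction of $\omega$ to each of these spheres has
squared norm at least $2^{-q}$. There are $n-5$ choices of $i$. For each,
there are $q(q-1)^{n-4}\geq|\Omega|/q^3$ choices of $\tau$. A $k$-cell has an
active vertex, so it belongs to at most two of the spheres. Thus
\[
 \norm\omega^2\geq\frac{(n-5)|\Omega|}{2^{q+1}q^3},
\]
and comparison with~\eqref{eq:path-upper} gives the upper bound on
$\lambda_k$.
\end{proof}

\section{Limitations and further questions}

The constant in Theorem~\ref{thm:main} is poor. In~\eqref{eq:final}, the
reciprocal of the previous gap appears in an exponent, so each dimension
costs our bound at least one exponentiation. We do not know whether, for
fixed $k$, the gap at $q=\Delta+k+2$ is at least an inverse polynomial in
$\Delta$. Theorem~\ref{thm:explicit} gives a gap of at least one for line
graphs, but it needs $k+1$ more colors.

Our estimates concern real cochains in the Euclidean norm.
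Lemma~\ref{lem:self} relies on orthogonal projection, and we have not proved
coboundary expansion over finite fields. Finally, our examples at
$q=\Delta+k+1$ are complete graphs and paths. We leave open whether a uniform
gap survives at this value for $k\geq1$ and $\Delta\geq3$ when
$K_{\Delta+1}$ is excluded.

\begin{thebibliography}{BCDP06}

\bibitem[ABM05]{ABM}
Ron Aharoni, Eli Berger, and Roy Meshulam.
\newblock Eigenvalues and homology of flag complexes and vector
representations of graphs.
\newblock \emph{Geometric and Functional Analysis}, 15:555--566, 2005.

\bibitem[BK06]{BK}
Eric Babson and Dmitry N. Kozlov.
\newblock Complexes of graph homomorphisms.
\newblock \emph{Israel Journal of Mathematics}, 152:285--312, 2006.

\bibitem[BCDP06]{BCDP}
Anne-S\'everine Boudou, Pietro Caputo, Paolo Dai Pra, and Gustavo Posta.
\newblock Spectral gap estimates for interacting particle systems via a
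Bochner-type identity.
\newblock \emph{Journal of Functional Analysis}, 232(1):222--258, 2006.

\bibitem[CLV21]{CLV}
Zongchen Chen, Kuikui Liu, and Eric Vigoda.
\newblock Optimal mixing of Glauber dynamics: Entropy factorization via
high-dimensional expansion.
\newblock In \emph{STOC}, 2021. arXiv:2011.02075.

\bibitem[\v{C}K05]{CK}
Sonja Lj. \v{C}uki\'c and Dmitry N. Kozlov.
\newblock Higher connectivity of graph coloring complexes.
\newblock \emph{International Mathematics Research Notices}, 2005.
arXiv:math/0410335.

\bibitem[Eng06]{Eng}
Alexander Engstr\"om.
\newblock A short proof of a conjecture on the connectivity of graph coloring
complexes.
\newblock \emph{Proceedings of the American Mathematical Society},
134:3703--3705, 2006.

\bibitem[For03]{For}
Robin Forman.
\newblock Bochner's method for cell complexes and combinatorial Ricci
curvature.
\newblock \emph{Discrete \& Computational Geometry}, 29:323--374, 2003.

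\bibitem[Gar73]{Gar}
Howard Garland.
\newblock $p$-adic curvature and the cohomology of discrete subgroups of
$p$-adic groups.
\newblock \emph{Annals of Mathematics}, 97:375--423, 1973.

\bibitem[Haq26]{Haqi}
Alireza Haqi.
\newblock Sampling line-graph colorings with constant extra colors.
\newblock Preprint, arXiv:2609.27440.

\bibitem[Jer95]{Jer}
Mark Jerrum.
\newblock A very simple algorithm for estimating the number of $k$-colorings
of a low-degree graph.
\newblock \emph{Random Structures \& Algorithms}, 7(2):157--165, 1995.

\bibitem[LO26]{LO}
Anqi Li and Shayan Oveis Gharan.
\newblock Local-to-global theorems based on cones with applications to graph
coloring.
\newblock Preprint, arXiv:2610.37721.

\bibitem[Mal18]{Mal}
Greg Malen.
\newblock Homomorphism complexes and $k$-cores.
\newblock \emph{Discrete Mathematics}, 341, 2018.

\bibitem[Miz27]{Miz}
Clayton Mizgerd.
\newblock The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings.
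\newblock Preprint, arXiv:2612.51126.

\bibitem[Shi09]{Shi}
Ichiro Shigekawa.
\newblock Witten Laplacian on a lattice spin system.
\newblock \emph{Ast\'erisque}, 2009.

\bibitem[Wdo25]{Wdo}
Ronen Wdowinski.
\newblock Hall's theorem for reconfigurations and higher dimensional
topological connectedness.
\newblock Preprint, arXiv:2511.04863.

\end{thebibliography}
\end{document}
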